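\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\U}[2]{U(#1\setminus #2)}

\title{Source-Optimal Training is Transfer-Optimal for Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for wide networks, a source model with optimal test error is an optimal checkpoint for every downstream task at once. We consider regression from $n$ samples with Gaussian inputs and noise, under an arbitrary prior on Lipschitz functions with vanishing curvature. This includes linear models in any dimension and networks of any fixed depth and growing width. Let $A$ be any model whose source risk is asymptotically Bayes-optimal, at a sample size where one more sample does not change that risk. Let $M$ be the output of any other training procedure that fits in $O(n)$ bits, even one designed for the target task. From $A$ and $o(n)$ extra target examples one can construct a substitute for $M$ that performs equally well under every fine-tuning algorithm and every bounded loss. The statement is false for narrow networks, and false for any budget larger than $O(n)$. For linear models in the proportional regime the budget extends to $o(n^2)$. In isotropic ridge regression, where the source-optimal penalty is known to be suboptimal for L2-SP fine-tuning, this gives the minimax risk over all such pipelines. It is attained by the source-optimal estimator, rescaled before fine-tuning.
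\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A pretrained model is selected by its loss on one task and then used for others. There are good reasons to doubt that this is the right way to train it. Hedges \cite{hedges} studied ridge regression followed by L2-SP fine-tuning, which penalizes the distance to the source weights \cite{l2sp}, and found that the best source penalty for transfer generically differs from the best penalty for the source task. That paper reports a similar mismatch for weight decay in small networks. It leaves open how to train a nonlinear source model, and how to train one source for many targets. In language models too, longer pretraining or weaker weight decay can lower the source loss while harming fine-tuning \cite{springer,han}.

Two explanations are possible. A source-optimal model may have discarded information that the target needs, and then pretraining has to change. Alternatively, the information may be present in a form that the chosen fine-tuning method does not use. We prove that for wide networks trained to the Bayes risk, only the second explanation is possible to leading order.

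This is not classical sufficiency. The best predictor is only the posterior mean, while the data also determine the posterior covariance and all higher moments. The point is that a checkpoint with a bounded number of bits per sample cannot use this further structure. Such a checkpoint can be made independent of the data by moving each input a bounded distance. If the residuals of the best predictor are held fixed, then in a wide model these moves barely change the posterior.

Most earlier theory compares members of a fixed family of linear estimators. Dar, LeJeune and Baraniuk \cite{dar} tune the target penalty for a given source model, and \cite{boharon,alora} show that rescaling the source model can help. Shabanzadeh, Wu and Mondelli \cite{swm} come closest to our question. For a shared linear regression function and commuting power-law covariances, they identify a regime where one source penalty gives the minimax exponent for a family of targets. Manoel et al.\ \cite{manoel} find the optimal error in streaming linear regression with a product prior, among procedures that retain only coordinate marginals.

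Arbitrary checkpoints appear in memory lower bounds for linear regression \cite{ssv,openai}. These control information up to constant factors, whereas our question requires an error of $o(n)$ in a quantity of order $n$. Oko et al.\ \cite{oko} show that near-optimal contrastive encoders are approximately sufficient for a single input; here the object being summarized is the training set. To our knowledge, no earlier result compares a source-optimal nonlinear model with all other training procedures.

\subsection{Setup and Overview of Results}

The source function is drawn from a prior, and a \emph{checkpoint} is anything computed from the source data. We compare checkpoints through the unique information $\U MA$ of \cite{bert}, which measures what $M$ reveals about the source function that $A$ cannot replace. Theorem~\ref{thm:down} shows that this one quantity controls all downstream tasks.

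Theorem~\ref{thm:linear} bounds $\U MA$ by the excess source risk of $A$ in linear models, at finite sample size. Theorem~\ref{thm:loss} gives an asymptotic bound for wide networks. Our main result, Theorem~\ref{thm:main}, states that $\U MA=o(n)$ whenever $A$ is source-optimal and $M$ has size $O(n)$. Corollary~\ref{cor:iff} gives a converse. The prior need not have independent weights or any symmetry, and we never compute the Bayes risk.

The proof has two steps, a coupling of datasets (Lemma~\ref{lem:couple}) and a compression of the posterior mean (Lemma~\ref{lem:distill}). Several ingredients are borrowed. Bounding information through Talagrand's transport inequality \cite{talagrand} follows Polyanskiy and Wu \cite{pw}. The expectation that a Gibbs measure becomes insensitive to its disorder once its centre is fixed comes from Subag's work on spin glasses \cite{subag}. Our notion of width is modelled on Chatterjee's Hessian condition \cite{chatterjee}. The compression step combines Maurey's sampling argument \cite{maurey} with the pigeonhole argument of pinning lemmas \cite{montanari,rt}.

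Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} solves the ridge model of \cite{hedges} and gives two counterexamples. Section~\ref{sec:conclusion} discusses consequences and limits. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Fix $R,\sigma>0$. Unless stated otherwise, constants $C$ depend only on $R$ and $\sigma$. We write $|\cdot|$ for the Euclidean norm, $\cN=N(0,I_p)$, and $Z$ for a draw from $\cN$ independent of everything else. For a function on $\R^p$ let $\|f\|^2=\E_Z f(Z)^2$. Let $\cF$ be the convex set of $R$-Lipschitz functions with $\|f\|\le R$. In asymptotic statements $n\to\infty$, and $p$, the prior and the checkpoints may depend on $n$ in any way.

\paragraph{The source task.}
A function $f$ is drawn from a prior $\pi$ on $\cF$. The data $D=(X,y)$ consist of $n$ samples
\[
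x_i\sim\cN,\qquad y_i=f(x_i)+\sigma\xi_i,\qquad \xi_i\sim N(0,1),
\]
with $f$ and all $x_i,\xi_i$ independent. Inputs of the form $\Psi(x_i)$, such as Gaussians with a general covariance, are covered by imposing our assumptions on $f\circ\Psi$. The capacity of the Gaussian channel gives
\[
I(f;D)\le c_0n,\qquad c_0:=\tfrac12\log(1+R^2/\sigma^2).
\]

\paragraph{Checkpoints.}
A checkpoint $M$ is a randomized function of $D$ with values in a standard Borel space. Its \emph{size} is $I(M;D)$, which is at most the number of bits needed to store it. Any network with $O(n)$ parameters stored at fixed precision has size $O(n)$, however it was trained.

Let $\bar f=\E[f\mid D]$ and let $r_n=\E\|f-\bar f\|^2$ be the Bayes risk. The source risk and the excess risk of a checkpoint $A$ are
\[
r(A)=\E\|f-\E[f\mid A]\|^2,\qquad \varepsilon(A)=r(A)-r_n=\E\|\bar f-\E[f\mid A]\|^2 .
\]
We call $A$ \emph{source-optimal} if $\varepsilon(A)\to0$. In particular, any predictor $\hat f$ with $\E\|\hat f-f\|^2=r_n+o(1)$ is source-optimal.

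Let $\eta_n=r_n-r_{n+1}$ be the gain from one more sample under the same prior. We call the sample size \emph{regular} if $\eta_n\to0$. This is a weak condition: the gains sum to at most $R^2$, so for every prior $\eta_n>t$ holds for at most $R^2/t$ values of $n$.

\paragraph{Wide priors.}
Let $P_sf(x)=\E_Z f(e^{-s}x+\sqrt{1-e^{-2s}}\,Z)$ be the Ornstein--Uhlenbeck semigroup. A sequence of laws on $\cF$ is \emph{wide} if
\[
\E\,\|\nabla^2P_sf(Z)\|_\op^2\to0\qquad\text{for every fixed }s>0 .
\]
For twice differentiable functions it is enough that $\E\|\nabla^2f(Z)\|_\op^2\to0$. This allows the total nonlinearity to be of order one, provided it is spread over many directions. Every prior on linear functions in $\cF$ is wide.

\begin{obs}\label{obs:nets}
Fix a depth $L$ and an activation $\phi\in C^2$ with bounded $\phi'$ and $\phi''$. Let $h_0=x$, $h_l=\phi(W_lh_{l-1}+b_l)$ and $f=a^\top h_L-\E_Z[a^\top h_L(Z)]$. Suppose the last hidden layer has width $d\to\infty$ and the others have width at most polynomial in $d$. Let the hidden weights have any joint law with $\|W_l\|_\op$ uniformly bounded, and let $a$ be independent of them and uniform on $\{\pm d^{-1/2}\}^d$. Then $f\in\cF$ for a fixed $R$, and its law is wide. For $L=1$ the same holds for any joint law with $\|W_1\|_\op$ and $\sqrt d\max_j|a_j|$ uniformly bounded.
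\end{obs}

This includes widths proportional to $p$ with $n$ proportional to the number of parameters, the feature-learning regime studied in \cite{barbier}.

\paragraph{Target tasks.}
A target task is a random parameter $\theta$, which contains $f$ and may contain anything else, together with examples $\zeta_1,\zeta_2,\dots$ and a test example $\zeta_*$ that are iid given $\theta$. Given $f$, all of these are independent of the source data and the checkpoints. Nothing else is assumed about the examples. A fine-tuning algorithm maps a checkpoint and $\zeta_{1:n_1}$ to a predictor, and its risk is its expected loss on $\zeta_*$.

\paragraph{Comparing checkpoints.}
Following \cite{bert}, define
\[
\U MA=\inf I(f;M\mid A),
\]
where the infimum is over all joint laws of $(f,A,M)$ with the given marginals for $(f,A)$ and $(f,M)$. This is a quantitative form of Blackwell's comparison of experiments \cite{blackwell}. Finally, put $\omega(u)=u\sqrt{\log(e+1/u)}$.

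\section{Mathematical Results}\label{sec:main}

\subsection{Finite Sample Bounds}

We first show that small unique information lets one checkpoint stand in for another.

\begin{theorem}\label{thm:down}
Let $u>\U MA$, $n_1\ge0$ and $k\ge1$. For every target task there is a randomized function $\widetilde M$ of $(A,\zeta_{1:n_1+k})$ such that
\[
\KL\big(\law(M,\zeta_{1:n_1},\zeta_*)\,\big\|\,\law(\widetilde M,\zeta_{1:n_1},\zeta_*)\big)\le u/k .
\]
Replacing $M$ by $\widetilde M$ changes the risk of any fine-tuning algorithm by at most $2\sqrt{Bu/k}$, for any loss whose second moment is at most $B$ under both laws.
\end{theorem}

To bound $\U MA$ we move the training inputs. Averaging a training procedure over all orderings of the samples preserves the law of $(f,\bar f,M)$ and does not increase the size of $M$. We may therefore take every checkpoint to be \emph{symmetric}, meaning that its law given $D$ does not depend on the order of the samples.

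\begin{lemma}\label{lem:couple}
Let $G$ and $M$ be symmetric checkpoints, independent given $D$, whose sizes sum to at most $bn$, where $b\ge1$. Let $g\in\cF$ be a function of $G$, and let $0<\delta\le1$. There is a matrix $X'$ with iid rows $x_i'\sim\cN$ such that $(G,M,X')$ is independent of $f$ given $D$, and
\begin{align}
\frac1n\E\|X-X'\|_F^2&\le C\big(b+\log(1/\delta)\big),\label{eq:move}\\
\frac1nI(f;M\mid G)&\le C\omega(\delta+\Delta)+C\Big(\frac{b}{\delta^2n}\Big)^{1/3},\label{eq:info}
\end{align}
where $\Delta=\frac1n\sum_i\E\,|(f-g)(x_i)-(f-g)(x_i')|$.
\end{lemma}

In a linear model $\Delta$ can be bounded directly.

\begin{theorem}\label{thm:linear}
Let $f(x)=\langle w,x\rangle$, with any prior on $\{|w|\le R\}$, and let $p\le\gamma n$. If the sizes of $A$ and $M$ sum to at most $bn$, where $1\le b\le n$, then
\[
\frac1n\U MA\le C\,\omega\Big(\sqrt{\varepsilon(A)}+\big((b+\log n)\,\eta_n\big)^{1/4}+(b/n)^{1/5}\Big),
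\]
where $C$ depends only on $R$, $\sigma$ and $\gamma$.
\end{theorem}

When $\eta_n=O(1/n)$, a source-optimal weight vector is therefore as good as any summary of $o(n^2)$ bits. When $p$ is proportional to $n$, this is any vanishing fraction of the size of the dataset.

\subsection{Wide Networks and Asymptotics}

For wide networks, the relevant quantity is the excess source risk multiplied by the size per sample.

\begin{theorem}\label{thm:loss}
Let the prior be wide and the sample size regular. Fix $b\ge1$ and $\varepsilon>0$. If $\varepsilon(A)\le\varepsilon$ and the sizes of $A$ and $M$ sum to at most $bn$, then
\[
\limsup_{n\to\infty}\frac1n\U MA\le C\,(b\varepsilon)^{1/5}.
\]
\end{theorem}

It is not obvious that $b\varepsilon$ can be made small. The average of $k$ posterior samples has size $O(kn)$ and excess risk $O(1/k)$, and the product of these bounds does not decrease with $k$. The next lemma does better by distilling an ensemble of suitable size. It needs neither width nor regularity.

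\begin{lemma}\label{lem:distill}
For every prior, every $n$ and every integer $N\ge2$, there are $k\in\{1,N,\dots,N^{N-1}\}$ and a checkpoint $g\in\cF$ with
\[
I(g;D)\le2c_0kn,\qquad \E\|g-\bar f\|^2\le\frac{2R^2}{Nk}.
\]
\end{lemma}

Every source-optimal checkpoint can simulate such a $g$, which gives our main result.

\begin{theorem}\label{thm:main}
Let the prior be wide and the sample size regular, and let $A$ be any source-optimal checkpoint. Then for every fixed $b$,
\[
\sup_{M:\ I(M;D)\le bn}\U MA=o(n).
\]
Consequently there are $k_n=o(n)$ and $\delta_n\to0$ with the following property. For every such $M$, every target task and every $n_1$, there is a randomized function $\widetilde M$ of $A$ and $n_1+k_n$ target examples such that, for every fine-tuning algorithm and every loss with values in $[0,1]$, the risks obtained from $\widetilde M$ and from $M$ differ by at most $\delta_n$.
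\end{theorem}

The checkpoint $A$ is chosen without reference to the target, while $M$ may be optimized for it. The theorem applies to every noisy or rounded approximation of $\bar f$ with vanishing error, so it does not rely on information hidden in low-order digits.

The extra examples are negligible when $n_1$ is proportional to $n$. If the optimal target risk from $A$ is asymptotically unchanged by $o(n)$ more examples, then $A$ is at least as good as $M$ at the same target sample size, up to $o(1)$.

Up to the same number of extra samples, source-optimality is also necessary.

\begin{cor}\label{cor:iff}
Let the prior be wide, and suppose $r_n-r_{n+k}\to0$ whenever $k=o(n)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\U MA=o(n)$ for every $M$ of size $O(n)$.
\item[(ii)] For some $k=o(n)$, the checkpoint $A$ together with $k$ fresh source samples has source risk $r_n+o(1)$.
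\end{enumerate}
\end{cor}

\section{Explicit Examples}\label{sec:examples}

\subsection{The Optimal Pipeline for Ridge Transfer}

We return to the isotropic Gaussian model of \cite{hedges}. Task $i\in\{0,1\}$ has $n_i$ samples $y=\langle w_i,x\rangle+\sigma_i\xi$, with $\sigma_i>0$ and $p/n_i\to\gamma_i\in(0,\infty)$. Fix $s_0,s_1>0$ and an alignment $\rho$ with $\rho^2s_0\le s_1$. Let $\Theta$ be the set of pairs $(w_0,w_1)$ with
\[
|w_0|^2=s_0,\qquad|w_1|^2=s_1,\qquad\langle w_0,w_1\rangle=\rho s_0 .
\]
Let $\hat\beta_0(\lambda_0)=(X_0^\top X_0+\lambda_0I)^{-1}X_0^\top y_0$. L2-SP with anchor $a$ minimizes $|y_1-X_1\beta|^2+\lambda_1|\beta-a|^2$. Let $V_i(s)$ be the positive solution $v$ of
\[
\frac1v=\frac1s+\frac1{\gamma_i(\sigma_i^2+v)},
\]
with $V_i(0)=0$. Put $s_*=s_1-\rho^2\big(s_0-V_0(s_0)\big)$.

\begin{cor}\label{cor:ridge}
Let an arbitrary source algorithm output $o(p^2)$ bits, and let $\hat w_1$ be any function of these bits and the target data. Then
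\[
\liminf_{p\to\infty}\ \sup_{\Theta}\ \E|\hat w_1-w_1|^2\ge V_1(s_*).
\]
The bound is attained, at every point of $\Theta$, by using the source-optimal penalty $\lambda_0=p\sigma_0^2/s_0$ and then running L2-SP with anchor $\rho\hat\beta_0(\lambda_0)$ and $\lambda_1=p\sigma_1^2/s_*$. If $\rho\ne1$, then L2-SP with the unscaled anchor $\hat\beta_0(n_0\tau)$ has strictly larger asymptotic risk, for every fixed $\tau>0$ and every choice of $\lambda_1$.
\end{cor}

Rounding $\hat\beta_0$ to $O(p\log p)$ bits does not change these limits. Retuning the source penalty, as in \cite{hedges}, is thus an imperfect substitute for multiplying by $\rho$. Once that multiplication is allowed, the source-optimal estimator cannot be improved by any source algorithm within the budget.

\subsection{Where Source-Optimal Training Loses Information}

Neither the width assumption nor the size restriction can be dropped from Theorem~\ref{thm:main}.

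\begin{prop}\label{prop:counter}
In each of the following cases the sample size is regular, the empty checkpoint $A$ is source-optimal, and some checkpoint $M$ of the stated size has $\U MA\ge cn$ for a constant $c>0$.
\begin{enumerate}
\item[(a)] \emph{A narrow model, size $O(n)$.} The input is $x=(x^{(1)},x^{(2)})\in\R^n\times\R^{n^2}$, and
\[
f(x)=\big(2+\tanh\langle w,x^{(1)}\rangle\big)\sin\langle v,x^{(2)}\rangle
\]
with independent uniform unit vectors $w$ and $v$.
\item[(b)] \emph{A linear model, size at most $b_nn$, for any sequence $b_n\to\infty$.} Here $f(x)=\langle w,x\rangle$ with $w$ a uniform unit vector in dimension $p=\lfloor b_nn\rfloor$.
\end{enumerate}
\end{prop}

In (a) the feature $w$ can be learned from the variance of the labels but does not help to predict their mean. The source loss gives no reason to keep it, although a target task may depend on it.

\section{Conclusion}\label{sec:conclusion}

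For wide networks with a bounded number of stored bits per sample, we have shown that minimizing source risk also solves the problem of training for transfer. It does so for all target tasks simultaneously, so different targets place no conflicting demands on the source model at leading order.

\subsection{Practical Implications}

Suppose that a more strongly regularized model transfers better than the model with the best source loss. In our setting this has only two possible causes. Either the latter model is still short of the Bayes risk, or the fine-tuning method does not use what it contains. In ridge regression the second cause accounts for the whole effect, and one scalar removes it. This suggests recalibrating a source model before retraining it for a particular target.

\subsection{Scope and Future Directions}

Our results concern information. The map from $A$ to $\widetilde M$ uses the joint prior of the two tasks, and we do not claim that it is efficient in general. Source-optimal means Bayes-optimal, which is stronger than having the best weight decay for a given training method, so the experiments in \cite{hedges,springer,han} do not conflict with our theorems. The $o(n)$ error is meaningful when the data carry order $n$ information about $f$, as in proportional asymptotics. It says little about few-shot transfer.

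We have treated squared loss with Gaussian noise. Classification sources remain open. So does the question of whether optimality in logarithmic loss, which would detect the feature in Proposition~\ref{prop:counter}(a), makes the width assumption unnecessary.

\appendix
\section{Detailed Proofs}

\subsection{Tools}

We use the following facts. For operators, $\|\cdot\|_F$ denotes the Hilbert--Schmidt norm.
\begin{enumerate}
\item[(F1)] Let $X$ have iid rows $x_i\sim\cN$, let $V$ be any random element, and let $J$ be an independent uniform index. By convexity and the chain rule,
\[
\KL\big(\law(V,x_J)\,\|\,\law(V)\otimes\cN\big)\le\tfrac1n\textstyle\sum_iI(V;x_i)\le\tfrac1nI(V;X).
\]
\item[(F2)] If $V_1,\dots,V_k$ are independent given $W$, then $I(V_{1:k};W)\le\sum_jI(V_j;W)$. The same holds conditionally on any function of $W$.
\item[(F3)] The Donsker--Varadhan inequality states that $\E_P\psi\le\KL(P\|Q)+\log\E_Qe^\psi$. In particular, $P(S)\le(\KL(P\|Q)+\log2)/\log(1/Q(S))$ for every event $S$.
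\item[(F4)] Talagrand's inequality \cite{talagrand} states that $W_2^2(P,Q)\le2\KL(P\|Q)$ when $Q$ is a standard Gaussian measure in any dimension. Here $W_2$ is the quadratic Wasserstein distance.
\item[(F5)] $\U MA\le\U MG+\U GA$, and $\U GA=0$ if $G$ is a randomized function of $A$ (see \cite{rauh}). For the inequality, glue two couplings so that $A$ and $M$ are independent given $(f,G)$. Then $I(f;M\mid A)\le I(f;G\mid A)+I(f,A;M\mid G)$, and the last term equals $I(f;M\mid G)$.
\end{enumerate}

Regularity enters only through the following lemma.

\begin{lemma}\label{lem:flat}
Let $K$ be the covariance operator of $f$ given $D$, acting on $L^2(\cN)$. Then $\E\|K\|_F^2\le C\sqrt{\eta_n}$. For linear models, $\E\|K\|_F^2\le C\eta_n$.
\end{lemma}

\begin{proof}
Write $K(x,z)$ for the kernel of $K$, and let $(x,y)$ be a new sample. Given $(D,x)$, the estimator $\bar f+(y-\bar f(x))K(x,\cdot)/(\sigma^2+K(x,x))$ has risk $\Tr K-\|K(x,\cdot)\|^2/(\sigma^2+K(x,x))$. Hence $\eta_n\ge\E[\|K(x,\cdot)\|^2/(\sigma^2+K(x,x))]$, and Cauchy--Schwarz gives
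\[
\big(\E\|K\|_F^2\big)^2\le\eta_n\,\E\big[\|K(x,\cdot)\|^2(\sigma^2+K(x,x))\big].
\]
The last expectation is at most $C$, because $\|K(x,\cdot)\|^2\le R^2K(x,x)$ and $\E K(x,x)^2\le\E f(x)^4\le C$ by Gaussian concentration. In the linear case $K$ is a matrix with $\Tr K\le R^2$. The expectation then equals $\E[(\sigma^2+\Tr K)\Tr K^2+2\Tr K^3]$, which is at most $(\sigma^2+3R^2)\E\|K\|_F^2$.
\end{proof}

\noindent\textbf{Observation \ref{obs:nets}.} Networks of growing width have wide laws.

\begin{proof}
All Jacobians between layers have bounded operator norm and $|a|$ is bounded. So $f$ is uniformly Lipschitz, and $\|f\|$ is bounded by the Gaussian Poincar\'e inequality. Put $z_l=W_lh_{l-1}+b_l$, $Q_l=\partial z_l/\partial x$ and $v_l=(\partial h_L/\partial h_l)^\top a$. The chain rule gives
\[
\nabla^2f=\sum_{l=1}^LQ_l^\top\operatorname{diag}\big(\phi''(z_l)\odot v_l\big)Q_l ,
\]
so $\|\nabla^2f\|_\op=O(\max_{l,j}|v_{l,j}|)$. Given $x$ and the hidden weights, each $v_{l,j}$ is sub-Gaussian with variance proxy $O(1/d)$. Thus $\E\|\nabla^2f(Z)\|_\op^2=O(d^{-1}\log d)$. For $L=1$ we have $v_1=a$, and no independence is needed. Finally, $\nabla^2P_sf=e^{-2s}P_s\nabla^2f$, and Jensen's inequality completes the proof.
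\end{proof}

\subsection{Finite Sample Bounds}

\noindent\textbf{Theorem \ref{thm:down}.} If $\U MA<u$, then $A$ and $k$ extra target examples simulate $M$ to within divergence $u/k$.

\begin{proof}
Take a coupling with $I(f;M\mid A)<u$, and generate the target task from $f$. This preserves the joint law of each checkpoint with the target examples. By data processing, $I(\zeta_{1:n_1+k};M\mid A)<u$. By the chain rule, some $j\in\{n_1,\dots,n_1+k-1\}$ satisfies $I(\zeta_{j+1};M\mid A,\zeta_{1:j})\le u/k$. By exchangeability we may replace $\zeta_{j+1}$ by $\zeta_*$.

Draw $\widetilde M$ from the conditional law of $M$ given $(A,\zeta_{1:j})$. The last mutual information is exactly the divergence between the laws of $(M,A,\zeta_{1:j},\zeta_*)$ and $(\widetilde M,A,\zeta_{1:j},\zeta_*)$. Dropping coordinates proves the first claim. For the second, Cauchy--Schwarz gives
\[
|\E_P\ell-\E_Q\ell|^2\le2(\E_P\ell^2+\E_Q\ell^2)\int(\sqrt{dP}-\sqrt{dQ})^2\le4B\,\KL(P\|Q).\qedhere
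\]
\end{proof}

\noindent\textbf{Lemma \ref{lem:couple}.} There is a Gaussian matrix $X'$ satisfying \eqref{eq:move} and \eqref{eq:info}.

\begin{proof}
\emph{Step 1: recording the residuals.}
Let $t_i=\lfloor(y_i-g(x_i))/\delta\rfloor$, $t=(t_1,\dots,t_n)$ and $T=(G,t)$. By (F1) and (F4), we can couple $x_J$ with a Gaussian vector independent of $G$ at mean squared distance at most $2b$. Hence $\E|g(x_J)|\le R+R\sqrt{2b}$. By symmetry the $t_i$ have a common law, and
\[
\Lambda:=\E(1+|t_i|)\le C\sqrt b/\delta .
\]
Comparison with a two-sided geometric law bounds the entropy:
\begin{equation}\label{eq:Ht}
H(t)\le n\log(C\Lambda)\le Cn\big(b+\log(1/\delta)\big).
\end{equation}

Although $t$ has large entropy, it reveals little about $f$. Let $N_v=\#\{i:t_i=v\}$. Given $(f,G)$ the vector $t$ is exchangeable, so given also the counts $(N_v)$ it is a uniform arrangement. Therefore $I(f;t\mid G)\le\sum_vH(N_v)$. A nonnegative integer variable with mean $m$ has entropy at most $\log(1+m)+m\log(1+1/m)\le Cm^{2/3}$. H\"older's inequality gives
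\begin{equation}\label{eq:type}
I(f;t\mid G)\le C\Big(\sum_v(1+|v|)\E N_v\Big)^{2/3}\Big(\sum_v(1+|v|)^{-2}\Big)^{1/3}\le C(n\Lambda)^{2/3}\le Cn\Big(\frac b{\delta^2n}\Big)^{1/3}.
\end{equation}

\emph{Step 2: a dataset that has forgotten $M$.}
Given $(T,M)$, couple $X\sim\law(X\mid T,M)$ with $X'\sim\law(X\mid T)$ optimally for $W_2$. This can be done measurably \cite[Corollary 5.22]{villani}. Generate $X'$ from $(X,T,M)$ according to this coupling. Then generate $y'$ from the conditional law of $y$ given $(X,T)$, evaluated at $(X',T)$. The dataset $D'=(X',y')$ has three properties:
\begin{enumerate}
\item[(a)] $(T,M,D')$ is independent of $f$ given $D$;
\item[(b)] $D'$ is independent of $M$ given $T$;
\item[(c)] $(D',T)$ has the same law as $(D,T)$.
\end{enumerate}
By (c), $X'$ is standard Gaussian, and $y_i'-g(x_i')$ is within $\delta$ of $y_i-g(x_i)$ for every $i$. Applying (F4) to both conditional laws and using the triangle inequality for $W_2$,
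\[
\E\|X-X'\|_F^2\le4I(X;T,M)+4I(X;T)\le8\big(bn+H(t)\big).
\]
The last step uses (F2). With \eqref{eq:Ht}, this proves \eqref{eq:move}.

\emph{Step 3: comparing posteriors.}
Let $q_0$ be the density of $N(0,\sigma^2)$. For $\lambda\ge1$, let $q(u)$ be the density proportional to $e^{-\chi(u/\sigma)}$, where $\chi(z)=z^2/2$ for $|z|\le\lambda$ and $\chi(z)=\lambda|z|-\lambda^2/2$ otherwise. Then $\log q$ is $(\lambda/\sigma)$-Lipschitz. Since $\chi(z)\le z^2/2$,
\[
\KL(q_0\|q)\le\log\int\frac{e^{-\chi(z)}}{\sqrt{2\pi}}\,dz\le e^{-\lambda^2/2}.
\]
Define probability measures on $\cF$ by
\[
\mu_D(df)=\frac{\prod_iq_0(y_i-f(x_i))}{\Phi_0(D)}\,\pi(df),\qquad
\nu_D(df)=\frac{\prod_iq(y_i-f(x_i))}{\Phi(D)}\,\pi(df).
\]
Here $\mu_D$ is the posterior. Both normalizers are probability densities in $y$ given $X$, and $\Phi_0$ is the true one. Their logarithms are bounded above, and Jensen's inequality gives integrable lower bounds. By (c) and the nonnegativity of relative entropy,
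\begin{equation}\label{eq:norm}
\E\log\Phi(D')=\E\log\Phi(D)\le\E\log\Phi_0(D).
\end{equation}

The law of $f$ given $(T,M)$ is $\E[\mu_D\mid T,M]$. By (b), the measure $\E[\nu_{D'}\mid T,M]$ is a function of $T$ alone. The mean divergence from $\law(f\mid T,M)$ to any such measure is at least $I(f;M\mid T)$. Joint convexity of the divergence, followed by (a) and \eqref{eq:norm}, gives
\[
I(f;M\mid T)\le\E\,\KL(\mu_D\|\nu_{D'})\le\sum_i\E\big[\log q_0(y_i-f(x_i))-\log q(y_i'-f(x_i'))\big].
\]
The two arguments in the $i$th term differ by at most $\delta+|(f-g)(x_i)-(f-g)(x_i')|$, and $y_i-f(x_i)$ has density $q_0$. Hence
\[
\tfrac1nI(f;M\mid T)\le e^{-\lambda^2/2}+\tfrac\lambda\sigma(\delta+\Delta).
\]
With $\lambda^2=2\log(e+1/(\delta+\Delta))$ the right side is at most $C\omega(\delta+\Delta)$. Since $I(f;M\mid G)\le I(f;t\mid G)+I(f;M\mid T)$, adding \eqref{eq:type} proves \eqref{eq:info}.
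\end{proof}

\noindent\textbf{Theorem \ref{thm:linear}.} In linear models, excess source risk bounds $\U MA$.

\begin{proof}
Symmetrize $A$ and $M$ and generate them independently given $D$. Let $a=\E[w\mid A]$ and $\bar w=\E[w\mid D]$. Apply Lemma~\ref{lem:couple} with $G=A$, $g(x)=\langle a,x\rangle$ and $\delta=(b/n)^{1/5}$. Put $\Xi=X-X'$. Both matrices are Gaussian, so $\E\|\Xi\|_\op^2\le C(n+p)\le Cn$. By \eqref{eq:move}, $\E\|\Xi\|_F^2\le Cn(b+\log n)$. Now
\[
\sqrt n\,\Delta\le\E|\Xi(\bar w-a)|+\E|\Xi(w-\bar w)|.
\]
The first term is at most $C\sqrt{n\varepsilon(A)}$ by Cauchy--Schwarz. Given $(D,X')$, the vector $w$ has mean $\bar w$ and covariance $K$. So the second term is at most
\[
\E\sqrt{\Tr(\Xi^\top\Xi K)}\le\E\sqrt{\|\Xi\|_\op\|\Xi\|_F\|K\|_F}\le(\E\|\Xi\|_\op)^{1/2}\big(\E\|\Xi\|_F^2\;\E\|K\|_F^2\big)^{1/4}.
\]
By Lemma~\ref{lem:flat} this is at most $C\sqrt n\,((b+\log n)\eta_n)^{1/4}$. Substitute into \eqref{eq:info}, whose last term equals $C(b/n)^{1/5}$.
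\end{proof}

\subsection{Wide Networks and Asymptotics}

\noindent\textbf{Theorem \ref{thm:loss}.} For wide priors, $\limsup\U MA/n\le C(b\varepsilon)^{1/5}$.

\begin{proof}
Put $u=(b\varepsilon)^{1/4}$. Since $\U MA\le c_0n$, we may assume $u<1$. Symmetrize $A$ and $M$ and generate them independently given $D$. Let $g=\E[f\mid A]$. Its law is wide by Jensen's inequality, and $\E\|\bar f-g\|^2\le\varepsilon$.

Set $s=u^2$, and apply Lemma~\ref{lem:couple} with $G=A$, the function $P_sg\in\cF$ and $\delta=u$. Let $J$ be an independent uniform index, and write
\[
x=x_J,\qquad x'=x_J',\qquad h=x'-x,\qquad\psi=P_s(f-g).
\]
Then $\psi$ is smooth and $2R$-Lipschitz, $\E|h|^2\le C(b+\log(1/u))$, and
\begin{equation}\label{eq:split}
\Delta\le\E|(f-P_sf)(x)|+\E|(f-P_sf)(x')|+\E|\psi(x')-\psi(x)|.
\end{equation}
The numbers $b,u,s$ stay fixed as $n\to\infty$.

\emph{Step 1: the smoothing error.}
We use the rotation argument of \cite{pisier}. Let $\alpha\in(0,\pi/2)$ satisfy $\cos\alpha=e^{-s}$, so that $\alpha^2\le2s$. Let $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$, with $Z'$ an independent copy of $Z$. For each $\vartheta$, the vector $Z_\vartheta$ and its derivative $\dot Z_\vartheta$ are independent standard Gaussians. For a fixed smooth $f$,
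\[
(f-P_sf)(Z)=-\E_{Z'}\int_0^\alpha\langle\nabla f(Z_\vartheta),\dot Z_\vartheta\rangle\,d\vartheta .
\]
Jensen's inequality gives $\E_Ze^{t(f-P_sf)(Z)}\le e^{t^2R^2s}$ for all real $t$, and this extends to every $f\in\cF$ by approximation.

Both $I(f;X)$ and $I(f;X')$ are at most $I(f;D)\le c_0n$. Apply (F1), and then (F3) to the function $s^{-1/2}|f-P_sf|$. Each of the first two terms in \eqref{eq:split} is at most $\sqrt s\,(c_0+\log2+R^2)\le Cu$.

\emph{Step 2: training inputs are typical.}
Let $\cG$ be the $\sigma$-field generated by $(D,A,M,X',J)$. Given $\cG$, the function $f$ has law $\mu_D$. Let $f^\circ$ be a second, conditionally independent draw from $\mu_D$, and put $\psi^\circ=P_s(f^\circ-g)$. By (F1) and (F2),
\[
\KL\big(\law(f,f^\circ,g,x)\,\|\,\law(f,f^\circ,g)\otimes\cN\big)\le2c_0+b .
\]
This bound does not depend on $n$, so (F3) has the following consequence.
\begin{quote}
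$(*)$ If a function of $(f,f^\circ,g,Z)$ tends to zero in probability, then so does the same function of $(f,f^\circ,g,x)$.
\end{quote}

\emph{Step 3: linearization.}
Let $\kappa(z)=\|\nabla^2P_{s/2}(f-g)(z)\|_\op$. Width gives $\E\kappa(Z)^2\to0$, and $\|\nabla^2\psi\|_\op\le P_{s/2}\kappa$ pointwise. Shifting the Gaussian variable in $P_{s/2}$ and applying Cauchy--Schwarz gives the Harnack inequality \cite{wang}
\[
P_{s/2}\kappa(x+v)\le\big(P_{s/2}(\kappa^2)(x)\big)^{1/2}\exp\Big(\frac{|v|^2}{2(e^s-1)}\Big).
\]
By Taylor's formula,
\[
|\psi(x')-\psi(x)-\langle\nabla\psi(x),h\rangle|\le|h|^2e^{|h|^2/(2s)}\big(P_{s/2}(\kappa^2)(x)\big)^{1/2}.
\]
We have $\E P_{s/2}(\kappa^2)(Z)=\E\kappa(Z)^2\to0$, and $|h|$ is bounded in $L^2$. By $(*)$, the right side tends to zero in probability. The left side is at most $4R|h|$, so it is uniformly integrable. Therefore
\begin{equation}\label{eq:taylor}
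\E|\psi(x')-\psi(x)|\le\E|\langle\nabla\psi(x),h\rangle|+o(1).
\end{equation}

\emph{Step 4: the move is nearly orthogonal to the gradient.}
Let $\Gamma=\E[\nabla\psi(x)\nabla\psi(x)^\top\mid\cG]$. Since $h$ is $\cG$-measurable,
\begin{equation}\label{eq:gamma}
\E|\langle\nabla\psi(x),h\rangle|\le\E\big[|h|\,\|\Gamma\|_F^{1/2}\big]\le\big(\E|h|^2\;\E\|\Gamma\|_F\big)^{1/2}.
\end{equation}
Define $O(z)=\langle\nabla\psi(z),\nabla\psi^\circ(z)\rangle$ and $\bar O=\E_ZO(Z)$, so that $\|\Gamma\|_F^2=\E[O(x)^2\mid\cG]$. The Gaussian Poincar\'e inequality gives
\[
\E(O(Z)-\bar O)^2\le\E|\nabla O(Z)|^2\le16R^2\,\E\|\nabla^2\psi(Z)\|_\op^2\to0 .
\]
Since $|O|\le4R^2$, property $(*)$ implies $\E(O(x)-\bar O)^2\to0$. By the conditional Minkowski inequality,
\[
\E\|\Gamma\|_F\le\E\big(\E[\bar O^2\mid\cG]^{1/2}\big)+o(1).
\]

In $L^2(\cN)$ we have $\bar O=\langle f-g,S(f^\circ-g)\rangle$, where $S$ multiplies Hermite polynomials of degree $j$ by $je^{-2sj}\le1/s$. Given $\cG$, the functions $f-g$ and $f^\circ-g$ are independent, and each has second moment operator $Q=K+(\bar f-g)\otimes(\bar f-g)$. Hence $\E[\bar O^2\mid\cG]=\Tr(SQSQ)\le s^{-2}\|Q\|_F^2$. By Lemma~\ref{lem:flat} and regularity,
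\[
\E\|\Gamma\|_F\le\frac{\E\|K\|_F+\E\|\bar f-g\|^2}s+o(1)\le\frac\varepsilon s+o(1).
\]

\emph{Step 5: conclusion.}
We have $\varepsilon/s\le b\varepsilon/s=u^2$. Combining Step 1 with \eqref{eq:split}, \eqref{eq:taylor} and \eqref{eq:gamma} gives $\limsup\Delta\le Cu\sqrt{1+\log(1/u)}$. The last term of \eqref{eq:info} tends to zero, so
\[
\limsup\tfrac1n\U MA\le Cu\big(1+\log(1/u)\big)\le Cu^{4/5}=C(b\varepsilon)^{1/5}.\qedhere
\]
\end{proof}

\noindent\textbf{Lemma \ref{lem:distill}.} For some $k$, the posterior mean has an approximation of size $2c_0kn$ and squared error $2R^2/(Nk)$.

\begin{proof}
Given $D$, draw $f_1,f_2,\dots$ independently from the posterior, independently of $f$. Write $F_j=(f_1,\dots,f_j)$. The numbers $I(f;F_j)$ are nondecreasing in $j$ and lie in $[0,c_0n]$. Consider their $N$ increments along $j=1,N,\dots,N^N$. For some $k\in\{1,N,\dots,N^{N-1}\}$, with $m=Nk$,
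\[
I(f;F_m\mid F_k)=I(f;F_m)-I(f;F_k)\le c_0n/N .
\]
Using only $F_m$, draw $\tilde f_1,\dots,\tilde f_m$ independently from $\law(f\mid F_m)$, and let $g\in\cF$ be their average. Each pair $(\tilde f_j,F_m)$ has the law of $(f,F_m)$. By the chain rule, data processing and (F2),
\[
I(g;D)\le I(F_k;D)+I(\tilde f_{1:m};F_m\mid F_k)\le kc_0n+m\,I(f;F_m\mid F_k)\le2c_0kn .
\]

Let $a=\E[f\mid F_m]=\E[\bar f\mid F_m]$. This is the best approximation to $\bar f$ by a function of $F_m$. Comparing it with the average of $f_1,\dots,f_m$ gives $\E\|a-\bar f\|^2\le R^2/m$. Given $(D,F_m)$, the function $g$ has mean $a$ and total variance at most $R^2/m$. Therefore $\E\|g-\bar f\|^2\le2R^2/m$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:main}.} If $A$ is source-optimal and $M$ has size at most $bn$, then $\U MA=o(n)$.

\begin{proof}
It suffices to treat an arbitrary sequence of checkpoints $M$. Fix $N$, and take $g$ and $k$ from Lemma~\ref{lem:distill}, with $g$ independent of $A$ given $D$. Since $k$ takes finitely many values, we may split into subsequences on which it is constant.

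Using only $A$, draw $G$ from $\law(g\mid A)$. Then $(G,A)$ has the law of $(g,A)$, and data processing gives
\[
I(G;D)\le I(G;A)=I(g;A)\le I(g;D)\le2c_0kn .
\]
Let $a=\E[f\mid A]$. We have $\E\|G-a\|^2=\E\|g-a\|^2$ and $\E\|a-\bar f\|^2=\varepsilon(A)$. Two uses of the triangle inequality give
\[
\sqrt{\varepsilon(G)}\le\big(\E\|G-\bar f\|^2\big)^{1/2}\le\big(\E\|g-\bar f\|^2\big)^{1/2}+2\sqrt{\varepsilon(A)} .
\]
Thus $\varepsilon(G)\le3R^2/(Nk)$ for all large $n$. By (F5), $\U MA\le\U MG$. Theorem~\ref{thm:loss}, applied to $G$, yields
\[
\limsup\frac1n\U MA\le C\Big((1+b+2c_0k)\,\frac{3R^2}{Nk}\Big)^{1/5}\le C\Big(\frac{1+b}N\Big)^{1/5}.
\]
Letting $N\to\infty$ proves the first claim.

For the second, let $u_n=o(n)$ be one plus the supremum in the statement. Apply Theorem~\ref{thm:down} with $k_n=\lceil\sqrt{nu_n}\rceil$ and $\delta_n=2\sqrt{u_n/k_n}$.
\end{proof}

\noindent\textbf{Corollary \ref{cor:iff}.} Transfer-optimality is equivalent to source-optimality up to $o(n)$ fresh samples.

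\begin{proof}
Assume (ii), and let $A^+$ consist of $A$ and the $k$ fresh samples. The sample size $n+k$ is regular, and $A^+$ is source-optimal for it. So $\U M{A^+}=o(n)$ by Theorem~\ref{thm:main}. Also $\U{A^+}A\le c_0k$, and (F5) gives (i).

Assume (i), fix $j$, and let $M$ be the average of $j$ posterior samples. It has size at most $jc_0n$, and $\E\|M-f\|^2\le r_n+R^2/j$. Apply Theorem~\ref{thm:down} with the source task as target, $n_1=0$, and the algorithm that returns its checkpoint. The squared loss of a predictor in $\cF$ has second moment at most $C$. Choosing $k=o(n)$ with $(1+\U MA)/k\to0$, we obtain a predictor from $A$ and $k$ fresh samples with risk at most $r_n+R^2/j+o(1)$. Letting $j\to\infty$ slowly gives risk at most $r_n+o(1)$. The risk is at least $r_{n+k}=r_n-o(1)$, so (ii) holds.
\end{proof}

\subsection{Explicit Examples}

\noindent\textbf{Corollary \ref{cor:ridge}.} The minimax transfer risk in the ridge model is $V_1(s_*)$.

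\begin{proof}
We use the following results of Dicker \cite[Propositions 1 and 3, Corollaries 2 and 3]{dicker}. Consider isotropic Gaussian regression with $p/n\to\gamma_i$ and noise variance $\sigma_i^2$. When $|w|^2=s$, the best ridge penalty is $p\sigma_i^2/s$, and its risk is $V_i(s)+o(1)$. The Bayes risk for the uniform prior on $\{|w|^2=s\}$ is also $V_i(s)+o(1)$. Both limits are uniform for bounded $s$. The function $V_i$ is continuous and strictly increasing.

Give $\Theta$ its rotation-invariant probability measure. Ridge and L2-SP are equivariant, so their risks are constant on $\Theta$ and can be computed under this prior. Let $A=\hat\beta_0(p\sigma_0^2/s_0)$, $S=X_0^\top X_0/n_0$ and $\tau_S=p\sigma_0^2/(n_0s_0)$.

Given $X_0$, both $\langle w_0,A\rangle$ and $|A|^2$ are quadratic forms in $w_0$ and the noise vector divided by $\sqrt{n_0}$. Their matrices have bounded operator norm, so their conditional variances are $O(1/p)$. Both have conditional mean $s_0p^{-1}\Tr[S(S+\tau_SI)^{-1}]$. This converges to a constant by the Marchenko--Pastur law. The constant is $s_0-V_0(s_0)$, because $\E|A-w_0|^2\to V_0(s_0)$. Thus, in probability and in mean,
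\begin{equation}\label{eq:overlap}
\langle w_0,A\rangle\to s_0-V_0(s_0),\qquad|A|^2\to s_0-V_0(s_0).
\end{equation}
Given $(w_0,A)$, the vector $w_1-\rho w_0$ is uniform on a sphere in $w_0^\perp$.

\emph{Upper bound.}
These facts give $\E|w_1-\rho A|^2\to s_*$. L2-SP with anchor $a$ is ridge regression for the signal $w_1-a$. By isotropy its risk is an affine function of $|w_1-a|^2$ with slope at most one. For $a=\rho A$ and $\lambda_1=p\sigma_1^2/s_*$, the risk therefore tends to $V_1(s_*)$.

\emph{Unscaled anchors.}
The risks of linear estimators depend only on the second moments of the prior. Under the Gaussian prior with the same second moments, $\rho A$ is the posterior mean of $w_1$ given the source data. Hence $\E|w_1-\hat\beta_0(n_0\tau)|^2-\E|w_1-\rho A|^2$ equals
\[
\E|\hat\beta_0(n_0\tau)-\rho A|^2=\frac{s_0}p\,\E\sum_{j=1}^pt_j(t_j+\tau_S)\Big(\frac1{t_j+\tau}-\frac\rho{t_j+\tau_S}\Big)^2,
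\]
where $t_j$ are the eigenvalues of $S$. If $\rho\ne1$, the last factor vanishes for at most one value of $t_j$, so the limit is positive by the Marchenko--Pastur law. Calling it $c$, the risk of L2-SP with any $\lambda_1$ is at least $V_1(s_*+c)-o(1)$.

\emph{Lower bound.}
Let $M$ be the given checkpoint. Let $A^\circ$ be $A$ projected onto the ball of radius $\sqrt{s_0}$, with its coordinates then rounded to multiples of $1/p$. The sizes of $A^\circ$ and $M$ sum to at most $bn_0$ with $1\le b=o(p)$. Choose $k=o(p)$ with $(b+\log p)/k\to0$. Some $n\in[n_0,n_0+k)$ has $\eta_n\le s_0/k$.

Regard $A^\circ$ and $M$ as checkpoints of $n$ samples that ignore the additional ones. Since $r_n\to V_0(s_0)$, we have $\varepsilon(A^\circ)\to0$. Theorem~\ref{thm:linear} and (F5) give $\U MA=o(p)$.

We may project $\hat w_1$ onto the ball of radius $\sqrt{s_1}$, so that its squared prediction loss has bounded second moment. By Theorem~\ref{thm:down}, its average risk is at least the Bayes risk given $A$ and $n_1+o(p)$ target samples, minus $o(1)$.

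To bound that Bayes risk, put $e=A/|A|$ and also reveal $\alpha=\langle w_1,e\rangle$. By rotation invariance, given $(A,\alpha)$ the vector $w_1-\alpha e$ is uniform on the sphere of squared radius $s_1-\alpha^2$ in $e^\perp$. Subtracting $\alpha\langle e,x\rangle$ from each target label leaves an isotropic regression problem in dimension $p-1$. The Bayes risk is therefore at least $\E V_1(s_1-\alpha^2)-o(1)$. Finally, $\langle w_1-\rho w_0,e\rangle\to0$ in probability, so \eqref{eq:overlap} gives $s_1-\alpha^2\to s_*$ in probability.
\end{proof}

\noindent\textbf{Proposition \ref{prop:counter}.} Width and linear size are both needed.

\begin{proof}
When $A$ is empty, $\U MA=I(f;M)\ge I(w;M)$. A uniform unit vector $w\in\R^d$ satisfies $\E e^{\langle w,z\rangle}\le e^{|z|^2/(2d)}$ for all $z$. Applying (F3) to $t\langle w,M\rangle-t^2|M|^2/(2d)$ and optimizing over $t$ gives
\begin{equation}\label{eq:lower}
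I(w;M)\ge\frac{d\,(\E\langle w,M\rangle)^2}{2\,\E|M|^2}.
\end{equation}
In both cases we take $M=W+Z$, where $W$ is a function of $D$ and $Z$ is standard Gaussian. Its size is at most $\frac12\E|W|^2$. We also show that the posterior mean from $n+1$ samples has vanishing mean squared norm. This implies both regularity and source-optimality of the empty checkpoint.

(a) Let $v_\parallel$ be the projection of $v$ onto the span of $x^{(2)}_1,\dots,x^{(2)}_{n+1}$. Given the data, $w$ and $v_\parallel$, the vector $v-v_\parallel$ has a symmetric law. So the conditional mean of $f(x)$ is at most $3|\langle v_\parallel,x^{(2)}\rangle|$ in absolute value. By Jensen's inequality, the posterior mean has mean squared norm at most $9(n+1)/n^2$.

Take $W=n^{-1/2}\sum_iy_i^2x_i^{(1)}$. Given $(w,v)$, its mean is $c_1\sqrt n\,w$, where $c_1=4\,\E[\xi\tanh\xi]\,\E\sin^2\xi>0$ for $\xi\sim N(0,1)$. Also $\E|W|^2\le c_1^2n+\E[y_1^4|x_1^{(1)}|^2]=O(n)$. Thus $M$ has size $O(n)$, and \eqref{eq:lower} with $d=n$ gives $I(w;M)\ge cn$.

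(b) By the same symmetry, the posterior mean from $n+1$ samples has mean squared norm at most $(n+1)/p$. Take $W=X^\top y/|y|$. Given $(w,y)$, it is Gaussian with mean $|y|w/(1+\sigma^2)$ and covariance at most $I_p$. Hence $\E|W|^2\le n+p$ and $\E\langle w,M\rangle\ge c_1\sqrt n$ for a constant $c_1>0$. For large $n$, the size of $M$ is at most $p\le b_nn$ and $\E|M|^2\le3p$. Now \eqref{eq:lower} with $d=p$ gives $I(w;M)\ge c_1^2n/6$.
\end{proof}

\end{document}
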